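\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{fullpage}
\usepackage{hyperref}
\floatname{algorithm}{Method}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Freund-Grigas Guarantees\\ for the Frank-Wolfe Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Freund and Grigas that bounds, for an arbitrary step-size sequence, the gap between the objective value of a Frank-Wolfe iterate and the best upper bound found so far. The proof measures every iterate against a single number, the best bound at the \emph{last} iteration. With this choice the classical one-step recursion telescopes directly to the full theorem, and no averaged bound or dual sequence is needed. We also recover the companion guarantee for FW gaps, and the guarantees for line-searches, inexact subproblem solutions and inexact gradients, all with their original constants.
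\end{abstract}

\section{Introduction}

The Frank-Wolfe method \cite{fw} maximizes a smooth concave function over a compact convex set by solving one linear optimization problem per iteration. Each of these linear problems also supplies an upper bound on the optimal value. The difference between the best such bound and the current objective value, called the bound gap, is a computable certificate of accuracy. The main theorem of Freund and Grigas \cite[Theorem 2.1]{fg} bounds this gap explicitly for any step-sizes in $[0,1)$. Their guarantees for the standard, averaging, constant and static warm-start step-size rules are all derived from it.\medskip

Earlier arguments for results of this type fall into two groups. Those in the first group form a weighted average of the upper bounds, or of the linear models or dual points behind them, and estimate the gap to that average. The original proof, which was motivated by dual averaging, is of this kind. See also Nesterov \cite{nesterov}, Diakonikolas and Orecchia \cite{do}, Gutman and Pe\~na \cite{gp}, and Mart\'inez-Rubio and Pokutta \cite{mp}. Those in the second group are shorter, and show that some gap contracts at each step up to a curvature error. For the gap to the optimal value this is classical, see Dunn and Harshbarger \cite{dh}, Jaggi \cite{jaggi}, Lan \cite{lan}, Yu et al.\ \cite{yzs}, and the exposition of Pokutta \cite{pokutta}. For the gap to the running best bound, it appears in the analysis of a dynamic step-size rule in \cite[Section 4.1]{fg}, in Pe\~na \cite{pena}, and in Wirth et al.\ \cite{wpp}, which is the work closest to ours. However, unrolling either of these two recursions gives an inequality weaker than the theorem.\medskip

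Our contribution is the observation that a third choice of gap gives the theorem exactly. Fix the last iteration $k$, and compare \emph{all} iterates with the best bound $B_k$ known at that time. The classical recursion uses only one property of the optimal value, namely that it lies below every upper bound generated so far, and $B_k$ has this property by definition. The method does not know $B_k$ before iteration $k$, but the analysis is free to use it. The recursion and its summation are borrowed from the works just cited. What we add is this choice of reference value, which we have not seen used to prove the theorem.\medskip

In Section \ref{sect-fw} we state and prove the theorem and its companion for FW gaps, and then compare the proof with the earlier ones. In Section \ref{sect-inexact} we apply the same argument to line-searches and inexact computations. No result from the literature is used in any of the proofs.

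\subsection{Notation}
We keep the notation of \cite{fg}. Variables lie in a finite-dimensional real vector space $E$, and $s^T\lambda$ is the value of $s\in E^*$ at $\lambda\in E$. Empty sums equal $0$ and empty products equal $1$.

\section{The Frank-Wolfe Method and its Guarantees}\label{sect-fw}

The problem of interest is
\begin{equation}\label{problem}
h^* := \max_{\lambda\in Q}\ h(\lambda)\ ,
\end{equation}
for a nonempty compact convex set $Q\subset E$ and a differentiable concave function $h(\cdot)$ on $Q$. Method \ref{method} is the Frank-Wolfe method with the bookkeeping of \cite{fg}. An optional bound that is not supplied is taken to be $+\infty$.

\begin{algorithm}[ht]
\caption{Frank-Wolfe Method for problem \eqref{problem}}\label{method}
\begin{algorithmic}
\STATE Input: $\lambda_1\in Q$ and an optional bound $B_0\ge h^*$. For $i=1,2,\ldots$:
\STATE 1. Find a maximizer $\tilde\lambda_i$ of $\nabla h(\lambda_i)^T\lambda$ over $\lambda\in Q$ .
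\STATE 2. Record $G_i\gets\nabla h(\lambda_i)^T(\tilde\lambda_i-\lambda_i)$ and $B_i^w\gets h(\lambda_i)+G_i$ .
\STATE 3. Given an optional further bound $B_i^o\ge h^*$, put $B_i\gets\min\{B_{i-1},B_i^w,B_i^o\}$ .
\STATE 4. Choose $\bar\alpha_i\in[0,1)$ and move to $\lambda_{i+1}\gets\lambda_i+\bar\alpha_i(\tilde\lambda_i-\lambda_i)$ .
\end{algorithmic}
\end{algorithm}

Here $G_i$ is the FW gap and $B_i^w$ is the Wolfe bound. A concave function lies below its linearizations, so $B_i^w\ge h^*$ and hence $B_i\ge h^*$.\medskip

Smoothness is measured by the curvature constant $C_{h,Q}$ of Clarkson \cite{clarkson} and Jaggi \cite{jaggi}, which we assume is finite. It is the least $C$ such that
\[
h(\lambda+\alpha(\bar\lambda-\lambda))\ \ge\ h(\lambda)+\alpha\nabla h(\lambda)^T(\bar\lambda-\lambda)-\tfrac12C\alpha^2
\qquad\text{whenever }\lambda,\bar\lambda\in Q,\ \alpha\in[0,1]\ .
\]
For the step taken at iteration $i$, this definition reads:
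\begin{equation}\label{step}
h(\lambda_{i+1})\ \ge\ h(\lambda_i)+\bar\alpha_iG_i-\tfrac12C_{h,Q}\bar\alpha_i^2\ .
\end{equation}
The guarantees are expressed through the sequences
\begin{equation}\label{weights}
\beta_i:=\prod_{j=1}^{i-1}\frac{1}{1-\bar\alpha_j}\ ,\qquad
\alpha_i:=\frac{\beta_i\bar\alpha_i}{1-\bar\alpha_i}=\beta_{i+1}\bar\alpha_i\ ,\qquad i\ge1\ .
\end{equation}
We first state the main theorem, and then its consequence for the FW gaps.

\begin{theorem}[{\cite[Theorem 2.1]{fg}}]\label{thm-bound}
For any step-sizes in Method \ref{method} and every $k\ge0$,
\begin{equation}\label{main}
B_k-h(\lambda_{k+1})\ \le\ \frac{B_k-h(\lambda_1)}{\beta_{k+1}}
+\frac{\frac12C_{h,Q}\sum_{i=1}^k\frac{\alpha_i^2}{\beta_{i+1}}}{\beta_{k+1}}\ .
\end{equation}
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.2]{fg}}]\label{thm-gap}
For any step-sizes in Method \ref{method} and all $k>\ell\ge0$ with $\sum_{i=\ell+1}^k\bar\alpha_i>0$,
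\begin{equation}\label{gap}
\min_{\ell<i\le k}G_i\ \le\ \frac{1}{\sum_{i=\ell+1}^k\bar\alpha_i}
\left[\frac{B_\ell-h(\lambda_1)}{\beta_{\ell+1}}
+\frac{\frac12C_{h,Q}\sum_{i=1}^\ell\frac{\alpha_i^2}{\beta_{i+1}}}{\beta_{\ell+1}}
+\tfrac12C_{h,Q}\sum_{i=\ell+1}^k\bar\alpha_i^2\right].
\end{equation}
\end{theorem}

\noindent (If $B_0=+\infty$, the cases $k=0$ of \eqref{main} and $\ell=0$ of \eqref{gap} are trivial. In all other cases the quantities involved are finite.)\medskip

\noindent{\bf Proof of Theorem \ref{thm-bound}:}
Fix $k$ and put $r_i:=B_k-h(\lambda_i)$. For $1\le i\le k$ we have $B_k\le B_i^w$, that is, $r_i\le G_i$. Hence \eqref{step} gives
\begin{equation}\label{rec}
r_{i+1}\ \le\ (1-\bar\alpha_i)\,r_i+\tfrac12C_{h,Q}\bar\alpha_i^2\ .
\end{equation}
Multiplied by $\beta_{i+1}$, this is $\beta_{i+1}r_{i+1}-\beta_ir_i\le\frac12C_{h,Q}\,\alpha_i^2/\beta_{i+1}$, by \eqref{weights}. Since $\beta_1=1$, summing over $i=1,\ldots,k$ and dividing by $\beta_{k+1}$ gives \eqref{main}.\qed\medskip

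The passage to FW gaps is the summation used in \cite{fg}, which we include for completeness.\medskip

\noindent{\bf Proof of Theorem \ref{thm-gap}:}
Add the inequalities \eqref{step} for $i=\ell+1,\ldots,k$ and use $h(\lambda_{k+1})\le h^*\le B_\ell$:
\[
\Big(\min_{\ell<i\le k}G_i\Big)\sum_{i=\ell+1}^k\bar\alpha_i
\ \le\ \sum_{i=\ell+1}^k\bar\alpha_iG_i
\ \le\ B_\ell-h(\lambda_{\ell+1})+\tfrac12C_{h,Q}\sum_{i=\ell+1}^k\bar\alpha_i^2\ .
\]
Now bound $B_\ell-h(\lambda_{\ell+1})$ by \eqref{main}.\qed

\begin{remark}\label{rem-free}
The proof in \cite{fg} establishes a variant of \eqref{main} with a free scalar $B$, in which $B_k$ is replaced by $\min\{B,B_k\}$ on the left and by $B$ on the right. This variant follows as well. Our proof applies unchanged with any number $b\le B_k$ in place of $B_k$. Take $b=\min\{B,B_k\}$, and use $b\le B$ on the right.
\end{remark}

\subsection{Comparison with Earlier Proofs}\label{sect-compare}

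The proof of Theorem \ref{thm-bound} uses two inequalities per iteration, one from the definition of $B_k$ and one from the definition of $C_{h,Q}$. No further estimate follows the summation. We now describe how the earlier arguments differ, writing each in the present notation. Let $S_k:=\frac12C_{h,Q}\sum_{i=1}^k\alpha_i^2/\beta_{i+1}$.\medskip

\noindent{\em Averaging the bounds.} The original proof tracks $\beta_ih(\lambda_i)$. It splits the weights by means of the identity $\beta_{i+1}-\beta_i=\alpha_i$, so as to obtain an estimate for $\sum_{i=1}^k\alpha_iB_i^w$. These weights add up to only $\beta_{k+1}-1$, so the claim is generalized by a free scalar $B$ that carries the missing unit of weight. A second identity, $1+\sum_{i=1}^k\alpha_i=\beta_{k+1}$, then allows the completed average to be compared with $\min\{B,B_k\}$, and finally $B$ is set equal to $B_k$. Our proof rests on the same basic inequalities, but it inserts $B_k$ before summing. This removes the average, both additive identities, the free scalar and the final comparison. The sequence $\{\alpha_i\}$ survives only as notation for the answer. The later averaging arguments of \cite[Section 3.1]{gp} and \cite[Section 2]{mp} avoid the missing weight by taking a full first step, so as stated they do not give the dependence on $h(\lambda_1)$ in \eqref{main}. (Averaging does yield a guarantee for the averaged bound itself. That is no part of Theorem \ref{thm-bound}, and our proof does not give it.)\medskip

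\noindent{\em Contracting the optimality gap.} The classical recursion, for instance \cite[(4.2)]{pokutta}, is \eqref{rec} for the quantities $h^*-h(\lambda_i)$. It unrolls to
\begin{equation}\label{weak1}
h^*-h(\lambda_{k+1})\ \le\ \frac{h^*-h(\lambda_1)+S_k}{\beta_{k+1}}\ ,
\end{equation}
which does not control the computable gap. As a lower bound on $h(\lambda_{k+1})$, it is weaker than \eqref{main} by $(1-1/\beta_{k+1})(B_k-h^*)$. Its proof also needs one more ingredient than ours. The inequality $h^*-h(\lambda_i)\le G_i$ must be derived from concavity and the optimality of $\tilde\lambda_i$, whereas $B_k-h(\lambda_i)\le G_i$ holds by definition.\medskip

\noindent{\em Contracting the running gap.} The recursion \cite[(3.2)]{wpp} is \eqref{rec} for the quantities $B_i-h(\lambda_i)$, without optional bounds. The reference value now moves, so a third inequality, $B_{i+1}\le B_i$, is used at every step. This recursion unrolls to
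\begin{equation}\label{weak2}
B_{k+1}-h(\lambda_{k+1})\ \le\ \frac{B_1-h(\lambda_1)+S_k}{\beta_{k+1}}\ .
\end{equation}
As a lower bound on $h(\lambda_{k+1})$, this is weaker than \eqref{main} by $(B_k-B_{k+1})+(B_1-B_k)/\beta_{k+1}$. One can repair the loss by carrying the decrements $B_i-B_{i+1}$ through the recursion, estimating their weights, and telescoping a second time. With the reference value fixed at $B_k$, these terms never arise.\medskip

Both losses occur in very simple instances. Take $h(\lambda)=-\frac12\lambda^2$ on $Q=[-1,1]$, with $\lambda_1=1$, $\bar\alpha_1=\bar\alpha_2=\frac14$ and no optional bounds. Then $\lambda_2=\frac12$ and $B_1=\frac32>B_2=\frac58>h^*=0$. At $k=2$, therefore, \eqref{main} is strictly stronger than both \eqref{weak1} and \eqref{weak2}.

\section{Extensions to Line-Searches and Inexact Computations}\label{sect-inexact}

Neither proof in Section \ref{sect-fw} depends on the form of the error term in \eqref{step}. We record the statement for a general error term, and then read off the extensions given in \cite{fg}.

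\begin{theorem}\label{thm-general}
Let $B_0\ge B_1\ge\cdots\ge h^*$. Suppose that points $\lambda_i\in Q$, step-sizes $\bar\alpha_i\in[0,1)$ and real numbers $G_i,\varepsilon_i$ satisfy
\begin{equation}\label{hyp}
B_i\le h(\lambda_i)+G_i\qquad\text{and}\qquad
h(\lambda_{i+1})\ge h(\lambda_i)+\bar\alpha_iG_i-\varepsilon_i\qquad\text{for all } i\ge1\ .
\end{equation}
Then, with $\{\beta_i\}$ as in \eqref{weights}, for every $k\ge0$,
\begin{equation}\label{gen1}
B_k-h(\lambda_{k+1})\ \le\ R_k:=\frac{B_k-h(\lambda_1)+\sum_{i=1}^k\beta_{i+1}\varepsilon_i}{\beta_{k+1}}\ ,
\end{equation}
and for all $k>\ell\ge0$ with $\sum_{i=\ell+1}^k\bar\alpha_i>0$,
\begin{equation}\label{gen2}
\min_{\ell<i\le k}G_i\ \le\ \frac{R_\ell+\sum_{i=\ell+1}^k\varepsilon_i}{\sum_{i=\ell+1}^k\bar\alpha_i}\ .
\end{equation}
\end{theorem}

\noindent{\bf Proof of Theorem \ref{thm-general}:}
Fix $k$ and put $r_i:=B_k-h(\lambda_i)$. For $1\le i\le k$, the hypotheses give $r_i\le G_i$, and therefore $\beta_{i+1}r_{i+1}-\beta_ir_i\le\beta_{i+1}\varepsilon_i$. Summing proves \eqref{gen1}. Adding the second inequality of \eqref{hyp} over $\ell<i\le k$, and using $h(\lambda_{k+1})-h(\lambda_{\ell+1})\le B_\ell-h(\lambda_{\ell+1})\le R_\ell$, proves \eqref{gen2}.\qed

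\subsection{Line-Searches}
Suppose that $\lambda_{i+1}$ is any point of $Q$ whose objective value is at least $h(\lambda_i+\bar\alpha_i(\tilde\lambda_i-\lambda_i))$. Then \eqref{hyp} holds with $\varepsilon_i=\frac12C_{h,Q}\bar\alpha_i^2$. An exact line-search meets this requirement for all $\bar\alpha_i\in[0,1)$ at once, so its iterates satisfy \eqref{main} and \eqref{gap} for every sequence $\{\bar\alpha_i\}$ in $[0,1)$; compare \cite[Section 3.4]{fg}.

\subsection{Inexact Subproblem Solutions}
Suppose that $\tilde\lambda_i\in Q$ solves the linear problem in step (1.) only to within an additive error $\delta_i\ge0$. As in \cite{fg}, redefine $G_i:=\nabla h(\lambda_i)^T(\tilde\lambda_i-\lambda_i)+\delta_i$, so that $B_i^w=h(\lambda_i)+G_i$ is still at least $h^*$. By the definition of $C_{h,Q}$, \eqref{hyp} holds with
\[
\varepsilon_i=\tfrac12C_{h,Q}\bar\alpha_i^2+\bar\alpha_i\delta_i\ ,
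\qquad\text{so that}\qquad
\beta_{i+1}\varepsilon_i=\tfrac12C_{h,Q}\frac{\alpha_i^2}{\beta_{i+1}}+\alpha_i\delta_i\ .
\]
With these values, \eqref{gen1} and \eqref{gen2} are Theorems 5.1 and 5.2 of \cite{fg}.

\subsection{Inexact Gradients}
Fix a norm on $E$, and let $\mathrm{Diam}_Q$ be the diameter of $Q$ in this norm. In the $(\delta,L)$-oracle model of Devolder et al.\ \cite{dgn}, iteration $i$ receives a pair $(h_i,g_i)\in\mathbb{R}\times E^*$ such that, for given $\delta_i,L_i\ge0$,
\begin{equation}\label{oracle}
0\ \le\ h_i+g_i^T(\lambda-\lambda_i)-h(\lambda)\ \le\ \tfrac12L_i\|\lambda-\lambda_i\|^2+\delta_i
\qquad\text{for all }\lambda\in Q\ .
\end{equation}
The method takes $\tilde\lambda_i$ to maximize $g_i^T\lambda$ over $Q$ and uses $B_i^w:=h_i+g_i^T(\tilde\lambda_i-\lambda_i)$. The left inequality in \eqref{oracle} shows that $B_i^w\ge h^*$ and $h_i\ge h(\lambda_i)$. Put
\[
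G_i:=B_i^w-h(\lambda_i)\qquad\text{and}\qquad
\varepsilon_i:=\tfrac12L_i\mathrm{Diam}_Q^2\,\bar\alpha_i^2+\delta_i\ .
\]
The right inequality in \eqref{oracle} at $\lambda=\lambda_{i+1}$ then gives
\[
h(\lambda_{i+1})\ \ge\ (1-\bar\alpha_i)h_i+\bar\alpha_iB_i^w-\varepsilon_i
\ \ge\ h(\lambda_i)+\bar\alpha_iG_i-\varepsilon_i\ .
\]
Thus \eqref{hyp} holds, and \eqref{gen1} is Theorem 5.3 of \cite{fg}.

\section{Summary/Conclusions}

The classical Frank-Wolfe recursion is valid over the first $k$ iterations for any fixed reference value that does not exceed $B_1^w,\ldots,B_k^w$. The choice $h^*$ gives the familiar estimate of the optimality gap. The choice $B_k$ gives the theorem of Freund and Grigas, with the same constants, for the same step-sizes, and with optional bounds allowed. Their guarantee for the computable bound gap therefore takes no more work than the textbook guarantee for the optimality gap, and its inexact versions differ only in the error charged to each step.

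\end{document}
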